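# Tight Bounds for Weak Spectral Expander Decompositions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partition of a graph has Poincaré constant $K$ if, for every vector, the variances within the parts sum to at most $K$ times the Laplacian energy of the whole graph. This weak form of expansion is what allows Spielman and Teng to sparsify a graph one part at a time. When an $\epsilon$ fraction of the edges may be cut, Cheeger's inequality gives $K=O(\epsilon^{-2}\log^2 n)$. We prove that the worst-case optimum is $\Theta(\epsilon^{-2}\log n)$ for $n^{-1/2}\le\epsilon\le1/2$, and we attain it in randomized polynomial time. We also construct weighted graphs on which recursive spectral bisection either cuts more than half of the edge weight or has $K=\Omega((\log n/\log\log n)^2)$.

**Keywords:** Expander Decomposition, Poincaré Inequalities, Lower Bounds

## 1. INTRODUCTION

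We determine, up to a constant factor, how far the spectral quality of the multiway partition of Spielman and Teng [17] can be improved.

Let $G=(V,E,w)$ be a weighted graph with $n\ge2$ vertices, Laplacian $L$, weighted degrees $d(v)$ and total edge weight $W$. For $C\subseteq V$, put

$$\mathrm{Var}_C(x)=\min_{a\in\mathbb R}\sum_{v\in C}d(v)(x_v-a)^2 .$$

For a partition $\mathcal P$ of $V$, let $\mathrm{cut}(\mathcal P)$ be the weight of the edges joining different parts. The *Poincaré constant* $K(\mathcal P)$ is the least $K$ such that

$$\sum_{C\in\mathcal P}\mathrm{Var}_C(x)\le K\,x^TLx\qquad\text{for all }x\in\mathbb R^V. \tag{1}$$

We define $K^\circ(\mathcal P)$ in the same way, but weight each $v\in C$ by its degree $d_C(v)$ in the induced graph $G(C)$. Thus $K^\circ\le K$. Our upper bound is for $K$, and our lower bounds are for $K^\circ$.

**THEOREM 1.1 (CONSTRUCTION).** *For every weighted graph and every $\epsilon\in(0,1)$, there is a partition $\mathcal P$ such that*

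*i. $\mathrm{cut}(\mathcal P)\le\epsilon W$,*

*ii. $K(\mathcal P)=O(\epsilon^{-2}\log n)$, and*

*iii. each part $C$ satisfies $\mathrm{Var}_C(x)\le O(\epsilon^{-2})\,x^TLx$ for all $x$.*

*A randomized algorithm finds it in expected polynomial time, in real arithmetic.*

**THEOREM 1.2 (OPTIMALITY).** *For $n\ge2^{32}$ and $n^{-1/2}\le\epsilon\le1/2$, there is an unweighted graph on at most $n$ vertices in which every partition with $\mathrm{cut}(\mathcal P)\le\epsilon W$ has $K^\circ(\mathcal P)=\Omega(\epsilon^{-2}\log n)$. If $\epsilon$ is also below an absolute constant, the graph can be taken to have maximum degree 4.*

The usual way of partitioning does not reach this bound.

**THEOREM 1.3 (RECURSIVE BISECTION).** *For infinitely many $n$ there is a weighted graph on $n$ vertices on which recursive spectral bisection, with any thresholds and any stopping rule, gives $\mathrm{cut}(\mathcal P)>W/2$ or $K^\circ(\mathcal P)=\Omega((\log n/\log\log n)^2)$.*

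We call these decompositions *weak* because the right side of (1) includes every edge of $G$. As in [17], a part may owe its good connectivity to edges outside it. We do not prove that the induced graphs $G(C)$ have spectral gap $\Omega(1/\log n)$, and our algorithm does not run in nearly-linear time.

### 1.1 Sparsifiers and Preconditioners

The sparsifier of [17] samples the edges inside each part. Sampling makes an additive error, measured against the degrees, which must then be converted into a multiplicative error, measured against $L$. The worst-case loss in this conversion is exactly $K^\circ(\mathcal P)$ (Proposition 6.1). Theorems 1.1 and 1.2 therefore give the least loss that any partitioning routine can guarantee. This is a statement about the method, since sparsifiers of linear size are known by other means [5].

In algebraic multigrid, (1) is called the weak approximation property (see [14]). It is closely related to the analysis of Steiner preconditioners by Koutis and Miller [12]. Section 6 records what Theorem 1.1 gives in that setting.

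### 1.2 Partitioning

Theorem 4.1 of [17] places each part of an unweighted $m$-edge graph inside a subgraph of conductance at least $\theta_*$. Each vertex lies in $O(\log m)$ of these subgraphs. Cheeger's inequality then gives $K^\circ=O(\theta_*^{-2}\log m)$, a large power of $\log m$.

In an unweighted graph, repeatedly removing sparse cuts leaves parts of conductance $\Omega(\epsilon/\log n)$ [10, 18, 19]. This gives $K=O(\epsilon^{-2}\log^2n)$, the best published bound that we know. The hypercube shows that this conductance cannot be improved when $\epsilon=1/2$ [1], so a better $K$ cannot come from applying Cheeger's inequality to better parts. Later work has made such decompositions fast [16], brought their flow version close to optimal [4], and studied weak versions for flows [7]. Those guarantees concern cuts and congestion.

The closest predecessor of item iii is the theorem of Alev, Anari, Lau and Oveis Gharan [1], recently sharpened by Peng, Sachdeva, Zhang and Zhao [15]. They bound the effective resistance between any two vertices of a part, with no logarithmic loss. Item iii bounds the energy needed to route *every* balanced demand on a part, although the flow may use all of $G$.

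### 1.3 Techniques

The construction has two stages. In Section 3, we divide the graph into *cells* that satisfy item iii. As in [1], we avoid a logarithm by making only cuts whose weight is sublinear in the volume, and we regularize degrees as in [15]. The new difficulty is that "sublinear" must be measured against the size of the final cells, which is unknown and varies across the graph. We find these sizes by local search.

In Section 4, we combine the Euclidean partitions of Charikar et al. [6] with matrix multiplicative weights [3] to obtain $n$ partitions that satisfy (1) on average. (Geometric partitions of spectral embeddings also underlie [13].) Each cell then chooses one of these partitions independently. Item iii is what makes the resulting sum of random matrices concentrate.

Section 5 proves the lower bounds. The first adapts the familiar hypercube example. The second rests on the fact that boxes tile a high-dimensional grid far less efficiently than rounded cells do [2, 11]. Other failures of spectral bisection appear in [8].

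## 2. NOTATION

Graphs have positive weights and no loops. We assume that $G$ is connected, since components can be handled separately. We write $w(S,T)$ for the weight of the edges between disjoint sets $S$ and $T$. We set

$$\mathcal E_A(x)=\sum_{\{u,v\}\in E,\ u,v\in A}w_{uv}(x_u-x_v)^2,\qquad \mathcal E(x)=\mathcal E_V(x)=x^TLx .$$

For vertex weights $\mu$, we define $\mathrm{Var}^\mu_C$ as above with $\mu$ in place of $d$. It is monotone in $\mu$. If $C_1,\dots,C_r$ are disjoint subsets of $C$, then

$$\sum_i\mathrm{Var}^\mu_{C_i}(x)\le\mathrm{Var}^\mu_C(x). \tag{2}$$

We have $\mathrm{Var}_C(x)=x^TN_Cx$, where $N_C$ is the Laplacian of the complete graph on $C$ with weights $d(u)d(v)/d(C)$. These weights sum to at most $d(C)/2$. For a family $\mathcal P$ of disjoint sets, put

$$M(\mathcal P)=\sum_{C\in\mathcal P}L^{\dagger/2}N_CL^{\dagger/2}.$$

For a partition, $K(\mathcal P)=\lambda_{\max}(M(\mathcal P))$. By (2), refining $\mathcal P$ can only decrease $M(\mathcal P)$ in the positive semidefinite order $\preccurlyeq$.

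Running times count operations on real numbers. We treat symmetric eigendecomposition, elementary functions, and uniform and Gaussian sampling as polynomial-time primitives.

## 3. CELLS

In this section we scale the weights so that $d(V)=n$, which does not affect the statements to be proved. We set $\mu(v)=d(v)+1$. Then $\mu\ge d$, $\mu\ge1$ and $\mu(V)=2n=4W$. For $s>0$, define

$$\psi_s(u)=\min\left(u,\ s^{1/4}u^{3/4}\right).$$

Our first lemma is a form of the classical passage from isoperimetric to Sobolev inequalities (see [21]).

**LEMMA 3.1 (SWEEP).** *Let $\delta>0$ and $S\subseteq A\subseteq V$, with $\mu(S)\le s$. Suppose that $\mathrm{Var}^\mu_S(x)>9\delta^{-2}\mathcal E_A(x)$. Then some nonempty set $U$ of the form $\{v\in A:x_v>t\}$ or $\{v\in A:x_v<t\}$ satisfies*

$$\mu(U)\le\mu(A)/2\qquad\text{and}\qquad w(U,A-U)<\delta\,\psi_s(\mu(U)).$$

PROOF. Suppose there is no such set. All sums below are over vertices or edges of $G(A)$. Let $a$ be a $\mu$-median of $x$ on $A$, and let $f$ be $(x-a)_+$ or $(a-x)_+$. For every $t\ge0$, the set $U=\{f>t\}$ then has $w(U,A-U)\ge\delta\psi_s(\mu(U))$.

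Let $\tau\ge0$ be least with $\mu\{f>\tau\}\le s$. Write $f=g+h$, where $g=(f-\tau)_+$ and $h=\min(f,\tau)$.

Put $m_2=\sum\mu(v)g_v^2$. The sets $\{g^2>t\}$ with $t\ge0$ have measure at most $s$. Integrating over $t$ and applying Cauchy–Schwarz gives

$$\delta m_2\le\sum w_{uv}|g_u^2-g_v^2|\le\sqrt{2m_2\,\mathcal E_A(g)} .$$

So $m_2\le2\delta^{-2}\mathcal E_A(g)$.

Now suppose $\tau>0$, and put $m_4=\sum\mu(v)h_v^4$. The sets $\{h^3>t\}$ with $0\le t<\tau^3$ have measure greater than $s$, so $m_4\ge s\tau^4$. By Minkowski's inequality in $\ell_{4/3}(\mu)$,

$$\sum w_{uv}|h_u^3-h_v^3|\ \ge\ \delta s^{1/4}\int_0^{\tau^3}\mu\{h^3>t\}^{3/4}\,dt\ \ge\ \delta s^{1/4}m_4^{3/4}.$$

As $|p^3-q^3|\le\frac32|p-q|(p^2+q^2)$, the left side is at most $\frac32\sqrt{2m_4\mathcal E_A(h)}$. Therefore

$$s\tau^2\le\sqrt{s\,m_4}\le\tfrac92\delta^{-2}\mathcal E_A(h).$$

This bound on $s\tau^2$ is trivial when $\tau=0$.

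Across any edge, the increments of $g$ and $h$ never have opposite signs, so $\mathcal E_A(g)+\mathcal E_A(h)\le\mathcal E_A(f)$. Hence

$$\sum_{v\in S}\mu(v)f_v^2\le2s\tau^2+2m_2\le9\delta^{-2}\mathcal E_A(f).$$

The energies of the two choices of $f$ sum to at most $\mathcal E_A(x)$. Adding the two inequalities contradicts the hypothesis. □

### 3.1 Layouts

Fix $\eta\in(0,1)$ and a nonempty set $X\subseteq V$, and work in $G(X)$. Let $J=\lceil\log_2 2n\rceil$.

**DEFINITION 3.2 (LAYOUT).** A *layout* is a partition $\mathcal Q$ of $X$ together with a level $\mathrm{lev}(C)\in\{0,\dots,J\}$ for each part, such that $\mu(C)\le2^{\mathrm{lev}(C)}$. A vertex has the level of its part. An edge has the smaller of the levels of its ends.

Let $X_j$ be the set of vertices of level at least $j$. Let $a_j$ be the measure of the vertices of level $j$, and let $c_j$ be the weight of the level-$j$ edges that $\mathcal Q$ cuts. Put

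$$T_j=\sum_{i\ge j}2^{-i}(\eta a_i-c_i).$$

The *score* of the layout is $T_0$. The layout is *sound* if $T_j\ge0$ for all $j$.

**PROPOSITION 3.3 (SCORE).** *Every layout has score at most $\eta n$. A sound layout cuts weight at most $\eta\mu(X)$.*

PROOF. Each part contributes at most 1 to $\sum_i2^{-i}a_i$, which gives the first claim. The second follows from the identity

$$\sum_i(\eta a_i-c_i)=T_0+\sum_{j\ge1}2^{j-1}T_j .\qquad □$$

We change layouts in two ways. To *repair* an unsound layout, take the least $j$ with $T_j<0$ and merge $X_j$ into one part of level $J$. Repair leaves a sound layout unchanged.

Call a pair $(U,i)$ with $0\le i<J$ *improving* if

$$\emptyset\ne U\subseteq X_{i+1},\qquad\mu(U)\le2^i,\qquad w(U,X_{i+1}-U)\le\eta\mu(U)/4 .$$

To *insert* it, remove the vertices of $U$ from their parts and make $U$ a new part of level $i$.

**LEMMA 3.4 (PROGRESS).** *Repair produces a sound layout and does not lower the score. Inserting an improving pair raises the score by at least $\eta/(8n)$.*

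PROOF. A repair at $j$ leaves $a_i$ and $c_i$ unchanged for $i<j$. It makes each of $T_j,\dots,T_J$ equal to $2^{-J}\eta\mu(X_j)\ge0$. So $T_j$ increases, and the earlier $T_i$, which were non-negative, increase by the same amount.

An insertion moves the vertices of $U$ from levels at least $i+1$ to level $i$. This gains at least $2^{-i-1}\eta\mu(U)$. Edges from $U$ to $X-X_{i+1}$ were already cut, and they keep their levels. Edges inside $U$ are no longer cut, and edges that miss $U$ are unaffected. The remaining edges cost at most

$$2^{-i}w(U,X_{i+1}-U)\le2^{-i-2}\eta\mu(U).$$

The net gain is thus at least $2^{-i-2}\eta\mu(U)\ge2^{-J-1}\eta\ge\eta/(8n)$. □

### 3.2 Extracting Cells

The next procedure tries to refine a layout into cells. It starts again whenever the attempt reveals an improving pair.

> $(\mathcal Z,R)=\texttt{Extract}(X,\eta)$
>
> (0) Set $\delta=\eta/2^{11}$. Let $\mathcal Q$ have the single part $X$, at level $J$.
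>
> (1) For each $j$ with $X_j\neq\emptyset$:
>
> &emsp;(a) Set $\mathcal A_j=\{X_j\}$.
>
> &emsp;(b) While there are a piece $A\in\mathcal A_j$ with $\mu(A)>2^{j-1}$, a part $C\in\mathcal Q$ of level $j$, and a vector $x$ with $\mathrm{Var}^\mu_{A\cap C}(x)>9\delta^{-2}\mathcal E_A(x)$: obtain $U$ from Lemma 3.1 with $s=2^j$, and replace $A$ by $U$ and $A-U$.
>
> (2) For each $j$ and $A\in\mathcal A_j$, let $i_j(A)$ be the least integer $i\ge j-1$ with $\mu(A)\le2^i$. Let $U_j(A)=A\cap X_{i_j(A)+1}$. If some pair $(U_j(A),i_j(A))$ is improving, insert one such pair, repair the layout, and go to (1).
>
> (3) Let $\mathcal Z$ consist of the nonempty sets $A\cap C$ for which $C\in\mathcal Q$ has some level $j$, $A\in\mathcal A_j$ and $\mu(A)>2^{j-1}$. Let $R$ be the rest of $X$.

**LEMMA 3.5 (EXTRACT).** *`Extract` runs in polynomial time, and its output satisfies*

*i. $\mathrm{Var}_Z(x)\le9\delta^{-2}\mathcal E(x)$ for all $Z\in\mathcal Z$ and all $x$,*

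*ii. $\mu(R)\le\mu(X)/2$, and*

*iii. the partition $\mathcal Z\cup\{R\}$ cuts weight at most $2\eta\mu(X)$ in $G(X)$.*

PROOF. The initial layout is sound. By Proposition 3.3 and Lemma 3.4, there are at most $8n^2$ insertions, and the final layout is sound. Each execution of step (1) makes fewer than $n$ splits for each $j$. The test in (1.b) asks whether a symmetric matrix has a negative eigenvalue. So the running time is polynomial.

Item i follows from the stopping condition of (1.b), because $d\le\mu$ and $\mathcal E_A\le\mathcal E$.

Now consider the last pass. Let $b_j$ be the weight that $\mathcal A_j$ cuts in $G(X_j)$, and let

$$e_j=\sum_{A\in\mathcal A_j}\mu(U_j(A)).$$

We bound each of these quantities in terms of the other.

Take $A\in\mathcal A_j$ with $U=U_j(A)$ nonempty, and put $i=i_j(A)$. We have $i\ge0$ because $\mu(A)\ge1$, and $i<J$ because $X_{i+1}\ne\emptyset$. The pair $(U,i)$ is not improving, and $X_{i+1}-U\subseteq X_j-A$. Therefore

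$$\eta\mu(U)/4<w(U,X_{i+1}-U)\le w(A,X_j-A).$$

Summing over $A$ gives

$$e_j\le8b_j/\eta. \tag{3}$$

Next, charge each split made in $\mathcal A_j$ to its smaller side $U$. The rate is at most $\delta\min(1,(2^j/\mu(U))^{1/4})$ per unit of measure. Fix $v\in X_j$, and let $A$ be its final piece. The successive sets in which $v$ is charged all contain $A$, and their measures decrease by factors of at least 2. Note that $\sum_{r\ge0}2^{-r/4}<6.3$. We obtain two bounds on the total rate charged to $v$.

- All of these sets except possibly the last have measure greater than $2^{j-1}$. So the total rate is at most $\delta+6.3\cdot2^{1/4}\delta\le9\delta$.
- If $v\notin U_j(A)$, then $i_j(A)\ge\mathrm{lev}(v)\ge j$, and the minimality of $i_j(A)$ gives $\mu(A)>2^{\mathrm{lev}(v)-1}$. So the total rate is at most $6.3\,\delta(2^j/\mu(A))^{1/4}\le9\delta\,2^{-(\mathrm{lev}(v)-j)/4}$.

Consequently,

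$$b_j\le9\delta e_j+9\delta\sum_{i\ge j}2^{-(i-j)/4}a_i .$$

By (3), the first term on the right is at most $b_j/2$. We move it to the left and sum over $j$. Using (3) once more, we find

$$\sum_jb_j\le18\cdot6.3\,\delta\,\mu(X)\le\frac{\eta\mu(X)}{16},\qquad\sum_je_j\le\frac{\mu(X)}2. \tag{4}$$

A level-$j$ vertex of $R$ lies in a piece $A\in\mathcal A_j$ with $\mu(A)\le2^{j-1}$. For such a piece, $U_j(A)=A$. Thus $\mu(R)\le\sum_je_j$, which proves item ii.

An edge cut by $\mathcal Z\cup\{R\}$ is either cut by $\mathcal Q$, or lies inside a part of some level $j$ and is cut by $\mathcal A_j$. Item iii follows from Proposition 3.3 and (4). □

**THEOREM 3.6 (CELLS).** *Let $\eta\in(0,1)$ and $B=9\cdot2^{22}/\eta^2$. In deterministic polynomial time one can find a partition $\mathcal Z$ of $V$ such that $\mathrm{cut}(\mathcal Z)\le16\eta W$ and $M(\{Z\})\preccurlyeq BI$ for every $Z\in\mathcal Z$.*

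PROOF. Apply `Extract` to $V$, then to the remainder $R$, and so on, keeping $\mu$ fixed. The measure of the remainder at least halves each time. The total weight cut is therefore at most $4\eta\mu(V)=16\eta W$. □

## 4. REFINING THE CELLS

Each cell satisfies (1) by itself, with a constant independent of $n$. We now refine the cells so that they satisfy it together. We use two known theorems.

**THEOREM 4.1 (EUCLIDEAN PARTITIONS, [6, 9]).** *There is a constant $c_0$ with the following property. Given $n\ge2$ points $y_v$ in Euclidean space and $\Delta>0$, one can sample, in expected polynomial time, a partition into parts of diameter at most $\Delta$ that separates each pair $u,v$ with probability at most $c_0\sqrt{\ln n}\,\|y_u-y_v\|/\Delta$.*

The sampler first maps the points to $O(\log n)$ dimensions, stretching distances by factors between 1 and 2 [9]. It places a ball of radius $\Delta/2$ around each image. It then repeatedly draws a uniform point from the union of the remaining balls, by rejection sampling, and removes the balls containing that point as one part [6].

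**THEOREM 4.2 (MATRIX CHERNOFF, [20, Theorem 5.1.1]).** *If $H_1,\dots,H_r$ are independent random symmetric $n$-by-$n$ matrices with $0\preccurlyeq H_i\preccurlyeq BI$, then*

$$\mathbf E\,\lambda_{\max}\Big(\sum_iH_i\Big)\le(e-1)\,\lambda_{\max}\Big(\sum_i\mathbf EH_i\Big)+B\ln n .$$

Put $K_0=4c_0^2\eta^{-2}\ln n$.

**LEMMA 4.3 (ONE TEST MATRIX).** *Given $Y\succcurlyeq0$ of trace 1, one can find in expected polynomial time a partition $\mathcal P$ with $\mathrm{cut}(\mathcal P)\le\eta W$ and $\mathrm{Tr}(YM(\mathcal P))\le K_0$.*

PROOF. Let $y_v$ be column $v$ of $Y^{1/2}L^{\dagger/2}$. For every Laplacian $N$ with edge weights $\omega_{uv}$,

$$\mathrm{Tr}(YL^{\dagger/2}NL^{\dagger/2})=\sum_{\{u,v\}}\omega_{uv}\|y_u-y_v\|^2. \tag{5}$$

Taking $N=L$ gives $\sum w_{uv}\|y_u-y_v\|^2\le1$. By Cauchy–Schwarz, $\sum w_{uv}\|y_u-y_v\|\le\sqrt W$.

Apply Theorem 4.1 with $\Delta=\sqrt{K_0/W}$. The expected weight cut is at most $\eta W/2$, so each trial cuts at most $\eta W$ with probability at least $1/2$. Repeat until this happens.

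The Laplacian $\sum_CN_C$ has total weight at most $W$, and each of its edges has length at most $\Delta$. By (5), $\mathrm{Tr}(YM(\mathcal P))\le W\Delta^2=K_0$. □

> $\mathcal P=\texttt{Mosaic}(G,\epsilon)$
>
> (0) Set $\eta=\epsilon/20$. Obtain $\mathcal Z$ and $B$ from Theorem 3.6. Set $S_0=0$.
>
> (1) For $t=1,\dots,n$:
>
> &emsp;(a) Apply Lemma 4.3 to $Y_t=e^{S_{t-1}}/\mathrm{Tr}\,e^{S_{t-1}}$.
>
> &emsp;(b) Let $\mathcal P_t$ be the common refinement of the result and $\mathcal Z$.
>
> &emsp;(c) Set $S_t=S_{t-1}+M(\mathcal P_t)/(nB)$.
>
> (2) Independently for each cell $Z\in\mathcal Z$, choose $t(Z)$ uniformly from $\{1,\dots,n\}$.
>
> (3) Return the partition that agrees with $\mathcal P_{t(Z)}$ on each cell $Z$.

**LEMMA 4.4 (GOOD ON AVERAGE).**

$$\frac1n\sum_{t=1}^nM(\mathcal P_t)\preccurlyeq(B\ln n+2K_0)\,I .$$

PROOF. By (2), $M(\mathcal P_t)\preccurlyeq M(\mathcal Z)\preccurlyeq nBI$ and $\mathrm{Tr}(Y_tM(\mathcal P_t))\le K_0$. We apply the Golden–Thompson inequality $\mathrm{Tr}\,e^{S+H}\le\mathrm{Tr}(e^Se^H)$, together with $e^H\preccurlyeq I+2H$ for $0\preccurlyeq H\preccurlyeq I$. This gives

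$$\mathrm{Tr}\,e^{S_t}\le\left(1+\frac{2K_0}{nB}\right)\mathrm{Tr}\,e^{S_{t-1}} .$$

Since $\mathrm{Tr}\,e^{S_0}=n$, we get $\lambda_{\max}(S_n)\le\ln n+2K_0/B$. The average in the statement is $BS_n$. □

PROOF OF THEOREM 1.1. Condition on the outcome of step (1). For each cell $Z$, let $H_Z$ be the matrix $M$ of the family of parts of $\mathcal P_{t(Z)}$ that lie in $Z$. These matrices are independent, and they sum to $M(\mathcal P)$. By (2) and Theorem 3.6, $0\preccurlyeq H_Z\preccurlyeq BI$.

Every $\mathcal P_t$ refines $\mathcal Z$, so $\sum_Z\mathbf EH_Z$ is the average in Lemma 4.4. Theorem 4.2 now gives

$$\mathbf E\,K(\mathcal P)\le3B\ln n+4K_0 .$$

Each $\mathcal P_t$ cuts weight at most $\eta W$ inside cells, so $\mathcal P$ does the same in expectation. By Markov's inequality, with probability at least $1/2$ we have both

$$K(\mathcal P)\le12B\ln n+16K_0\qquad\text{and}\qquad\mathrm{cut}(\mathcal P)\le16\eta W+4\eta W=\epsilon W .$$

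We check these conditions and repeat until they hold. This proves items i and ii. Item iii holds because every part lies in a cell. □

## 5. LOWER BOUNDS

We write $\mathrm{Var}^\circ_C$ for the variance with weights $d_C$. Both examples in this section sum the inequality defining $K^\circ$ over a family of coordinate functions.

### 5.1 Arbitrary Partitions

PROOF OF THEOREM 1.2. Let $k$ be the largest even integer not exceeding $\frac14\log_2n$, so $k\ge8$. Let $\ell=\lfloor1/(2\epsilon)\rfloor$. Replace every edge of the cube $\{0,1\}^k$ by a path of $\ell$ edges. The resulting graph has at most $\ell k2^k\le n$ vertices.

Place the vertices of each path at equal spacing along the corresponding segment of $[0,1]^k$. Let $y_u$ be the position of $u$, and let $x^1,\dots,x^k$ be the coordinate functions. Then

$$\sum_{i=1}^k\mathcal E(x^i)=k2^{k-1}/\ell. \tag{6}$$

Let $\mathcal P$ cut at most an $\epsilon$ fraction of the edges. Call a cube edge *intact* if no edge of its path is cut. As $\epsilon\ell\le1/2$, at least half of the $k2^{k-1}$ cube edges are intact.

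For each part $C$ containing an edge, let $\bar y_C$ be the $d_C$-weighted mean of its positions. Let $z_C$ be a nearest point of $\{0,1\}^k$ to $\bar y_C$. We have

$$\sum_i\mathrm{Var}^\circ_C(x^i)=\sum_{\{u,u'\}\in E,\ u,u'\in C}\left(\|y_u-\bar y_C\|^2+\|y_{u'}-\bar y_C\|^2\right). \tag{7}$$

Assign each intact edge in $C$ to its endpoint farther from $z_C$. Let $b_v$ be the number of edges assigned to the cube vertex $v$. The average of $b_v$ is at least $k/4$.

If $v\in C$ and $b_v>0$, then $v$ differs from $z_C$ in at least $b_v$ coordinates. In each of them, $v$ is at distance at least $1/2$ from $\bar y_C$. A path at $v$ changes only one coordinate, so all its points have squared distance at least $(b_v-1)/4$ from $\bar y_C$. By (7) and convexity,

$$\sum_C\sum_i\mathrm{Var}^\circ_C(x^i)\ \ge\ \frac\ell2\sum_vb_v(b_v-1)\ \ge\ \frac\ell2\,2^k\,\frac k4\Big(\frac k4-1\Big)\ \ge\ \frac{\ell k^22^k}{64}.$$

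Dividing by (6) gives

$$K^\circ(\mathcal P)\ge k\ell^2/32=\Omega(\epsilon^{-2}\log n).$$

To bound the degree, fix a 3-regular expander on $k$ nodes. There is an absolute constant $h\in(0,1]$ such that it can be chosen so that every set $S$ of at most $k/2$ nodes has at least $h|S|$ boundary edges. Assume $\epsilon\le h/16$, and now take $\ell=\lfloor h/(16\epsilon)\rfloor$.

Replace each cube vertex $v$ by a copy of the expander, attach one path to each node, and give every node the position $v$. The graph has maximum degree 4, at most $\ell k2^k\le n$ vertices, and at most $4\ell k2^{k-1}$ edges. Equation (6) still holds.

Regard $v$ as belonging to a part that contains the most nodes of its copy. The number of nodes of the copy outside that part is at most $2/h$ times the number of its cut edges. Call a cube edge intact if its path is uncut and both end nodes lie in the parts of their cube vertices. At most $(2/h)\cdot4\epsilon\ell k2^{k-1}\le k2^{k-2}$ cube edges fail to be intact. The count above now applies unchanged. □

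Item iii of Theorem 1.1 is also optimal for $1/n\le\epsilon\le1/2$. Cutting at most an $\epsilon$ fraction of the edges of an $n$-vertex path leaves an interval with $r\ge\max(2,1/(2\epsilon))$ vertices. The position function, clamped to that interval, has energy $r-1$. Its variance on the part containing the interval is at least $r(r^2-1)/12$, so the ratio is at least $1/(48\epsilon^2)$.

### 5.2 Recursive Spectral Bisection

By *recursive spectral bisection* we mean any process that starts from $\{V\}$ and repeats the following step. Choose a part $C$, a threshold $t$, and a right eigenvector $x$ for the second largest eigenvalue of the row-stochastic random walk matrix of $G(C)$. Replace $C$ by $\{x\le t\}$ and $\{x>t\}$.

For $\theta\in(2,3)$, let $A(r,\theta)$ be $\theta I$ plus the adjacency matrix of the $r$-vertex path. Normalize its rows to sum to 1. For $r\ge2$, let $\nu(r,\theta)$ be the second largest eigenvalue of the result. We use three facts.

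- The eigenvalues are positive, because $A(r,\theta)$ is strictly diagonally dominant.
- The eigenvalues are simple and the second eigenvector is monotone, as for every irreducible birth-and-death chain.
- $\nu(r,\theta)$ is strictly increasing in $\theta$. Indeed, $1-\nu$ is the least ratio of the path energy to the variance weighted by row sums, and raising $\theta$ increases only the denominator.

Fix $k\ge28$. By the third fact, we can choose $\theta_1,\dots,\theta_k\in(2,3)$ one at a time so that

$$\nu(r,\theta_i)\ne\nu(r',\theta_j)\qquad\text{for }i\ne j\text{ and }2\le r,r'\le k. \tag{8}$$

Let $A_0$ be the adjacency matrix of a triangle. Let $G_k$ be the graph with weighted adjacency matrix

$$A_0\otimes A(k,\theta_1)\otimes\cdots\otimes A(k,\theta_k).$$

The triangle ensures that there are no loops. The graph has $n=3k^k$ vertices, so $k=\Theta(\log n/\log\log n)$. A *box* is a set $\{1,2,3\}\times I_1\times\dots\times I_k$, where each side $I_i$ is an interval of $\{1,\dots,k\}$.

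**LEMMA 5.1 (BOXES SPLIT INTO BOXES).** *If a box has a side with at least two points, then spectral bisection divides it into boxes.*

PROOF. The walk matrix of the induced graph is the tensor product of the walk matrices of $A_0$ and the $A(|I_i|,\theta_i)$. Its eigenvalues are the products of theirs. A product using a nontrivial eigenvalue of the triangle is negative.

The second largest eigenvalue is therefore the largest $\nu(|I_i|,\theta_i)$ among sides with $|I_i|\ge2$. By (8), it is simple. Its eigenvector is a monotone function of one coordinate. □

PROOF OF THEOREM 1.3. Let $\mathcal P$ be produced from $G_k$, with $\mathrm{cut}(\mathcal P)\le W/2$. By Lemma 5.1, it is a partition into boxes, except that three-vertex boxes may have been divided further. Merge these back, which does not increase the cut. The boxes used in the final estimate have long sides, so they are parts of the original $\mathcal P$.

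For a box $C$, let $\sigma(C)=d_C(C)/d(C)$. Let $q_i$ be the fraction of the weight in the rows $I_i$ of $A(k,\theta_i)$ that lies outside the columns $I_i$. Then

$$\sigma(C)=\prod_i(1-q_i),$$

and $q_i\ge1/(5|I_i|)$ whenever $|I_i|<k$.

We have $\sum_Cd_C(C)\ge W$, and the boxes with $\sigma(C)<1/4$ contribute at most $d(V)/4=W/2$ to this sum. The boxes with $\sigma(C)\ge1/4$ thus contribute at least $W/2$.

In such a box, $\sum_iq_i\le\ln4<1.4$. A side with $|I_i|<k/14$ has $q_i>2.8/k$. So at least $k/2$ sides have $|I_i|\ge k/14\ge2$.

The weights $d_C$ form a product measure, and its factor on such a side has weights between 3 and 5. Writing $x^i$ for the corresponding coordinate, we get

$$\frac{\mathrm{Var}^\circ_C(x^i)}{d_C(C)}\ \ge\ \frac35\cdot\frac{|I_i|^2-1}{12}\ \ge\ \frac{|I_i|^2}{27}.$$

It follows that

$$\sum_C\sum_i\mathrm{Var}^\circ_C(x^i)\ \ge\ \frac W2\cdot\frac k2\cdot\frac{(k/14)^2}{27}.$$

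Each coordinate changes by at most 1 along an edge, so $\sum_i\mathcal E(x^i)\le kW$. Hence $K^\circ(\mathcal P)\ge k^2/22000$. □

On the same graph, Theorem 1.1 gives a partition with $\mathrm{cut}(\mathcal P)\le W/2$ and $K(\mathcal P)=O(k\log k)$.

## 6. SPARSIFIERS AND LINEAR SYSTEMS

We finish with the two uses of the Poincaré constant described in Section 1.1. Both arguments are standard.

**PROPOSITION 6.1 (ADDITIVE TO MULTIPLICATIVE ERROR).** *Form $\widetilde G$ by replacing each $G(C)$, for $C\in\mathcal P$, by a weighted graph on $C$ whose energy $\widetilde{\mathcal E}_C$ satisfies*

$$|\widetilde{\mathcal E}_C(x)-\mathcal E_C(x)|\le\beta\sum_{v\in C}d_C(v)x_v^2\qquad\text{for all }x.$$

*Then the energy of $\widetilde G$ differs from $\mathcal E(x)$ by at most $\beta K^\circ(\mathcal P)\,\mathcal E(x)$. Equality holds for some such replacement and some non-constant $x$.*

PROOF. The left side of the hypothesis is unchanged when a constant is added to $x$. So it is at most $\beta\,\mathrm{Var}^\circ_C(x)$, and we sum over $C$. For equality, add to each $G(C)$ the complete graph whose energy is $\beta\,\mathrm{Var}^\circ_C$, and take a vector attaining $K^\circ(\mathcal P)$. □

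Let $D$ be the diagonal matrix of degrees, and let the columns of $F$ be the indicator vectors of the parts. Then $L_c=F^TLF$ is the Laplacian of the graph obtained by contracting the parts. Define the two-level preconditioner

$$\Gamma=D^{-1}+FL_c^\dagger F^T .$$

**COROLLARY 6.2 (PRECONDITIONING BY CONTRACTION).** *For every connected weighted graph and every $\epsilon\in(0,1)$, there is a partition for which the contracted graph has total weight at most $\epsilon W$ and the nonzero eigenvalues of $\Gamma L$ have ratio $O(\epsilon^{-2}\log n)$.*

PROOF. Take $\mathcal P$ from Theorem 1.1, and let $K=K(\mathcal P)$. Since $LD^{-1}L\preccurlyeq2L$ and $LFL_c^\dagger F^TL\preccurlyeq L$, we have $L\Gamma L\preccurlyeq3L$.

For the other direction, write $x=y+Fz$, where $z$ lists the $d$-weighted means of $x$ on the parts. Then $y^TDy\le K\mathcal E(x)$, and

$$z^TL_cz=\mathcal E(x-y)\le2\mathcal E(x)+4y^TDy\le(4K+2)\,\mathcal E(x).$$

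Put $r=Lx$. The vector $F^Tr$ lies in the range of $L_c$, so Cauchy–Schwarz gives

$$\mathcal E(x)^2=(r^Ty+r^TFz)^2\le(r^T\Gamma r)\,(5K+2)\,\mathcal E(x).$$

Thus $L\preccurlyeq(5K+2)L\Gamma L$, and the ratio is at most $15K+6$. □
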